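# Resolving Possibly-Indirect Edges in a Known Maximal Ancestral Graph: An Almost Constant Number of Experiments for Bounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed edge $X\to Y$ of a Maximal Ancestral Graph (MAG) states that $X$ causes $Y$, but other observed variables may mediate the causation. Borboudakis, Triantafillou and Tsamardinos identified the edges for which the graph leaves this question open. We ask how many experiments settle all of them.

We consider acyclic systems without selection bias, in which each of $n$ observed variables has at most $d$ observed direct causes and latent confounding is arbitrary. Experiments are chosen adaptively and may randomize any set of observed variables. We assume faithfulness and exact independence tests.

When the MAG is known, we show that $O(d^2\log\log n)$ experiments suffice. For every fixed $d$, even $2^{O(\log^* n)}$ suffice, which grows more slowly than any fixed iterate of the logarithm. Six experiments suffice for $d\le2$. For $d\ge3$ no constant does: $\Omega(\log\log^* n)$ are necessary in the worst case, even for a randomized learner that sees the exact distributions. When the MAG is unknown and $d$ is fixed, the optimal worst-case number for deterministic learners is $(1+o(1))\log_2 n$.

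## 1 Introduction

In a causal directed acyclic graph (DAG), an edge $X\to Y$ says that $X$ can influence $Y$ while the other modeled variables are held fixed. If some variables are latent, the independencies and ancestral relations among the rest are summarized by a Maximal Ancestral Graph (Richardson and Spirtes, 2002).

However, the directed edges of a MAG need not be direct causes. Building on (Zhang, 2008), Borboudakis et al. (2012) divide them into **direct-causal** edges, which are direct in every system with that MAG, and **possibly-indirect** edges, which are not. The second class can contain nearly all edges. For example, take a chain $V_1\to\dots\to V_n$ with one latent cause of all the variables. Its MAG contains $V_i\to V_j$ for every $i<j$, and only the $n-1$ chain edges are direct-causal.

Experiments can resolve the remaining edges. Without latent variables, $\log_2 n+1$ experiments identify any DAG (Eberhardt et al., 2005), and a randomized design needs $O(\log\log n)$ in expectation (Hu et al., 2014). With latent variables, Kocaoglu et al. (2017) learn the ancestral relations in $O(\log n)$ experiments. They find the direct causes with $O(\ell)$ further experiments, where $\ell$ is the length of the longest directed path, or with $O(d\log^2 n)$ randomized experiments when the total degree is at most $d$. Later work treats intervention costs (Addanki et al., 2020) and cycles (Xu and Zhang, 2025). For sparse graphs with long paths, these bounds make the step from ancestors to direct causes the expensive one.

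In this paper, we show that this step takes very few experiments. Let $E(n,d)$ be the worst-case number of adaptive experiments that a deterministic learner needs when the MAG is given and every variable has at most $d$ observed direct causes. Under the assumptions of Section 2, we prove the following.

- $E(n,d)=O(d^2\log\log n)$. For the MAG of the example above, $O(d^2)$ experiments suffice for every $n$ (Theorem 1).
- $E(n,2)\le 6$ (Theorem 2).
- For every fixed $d\ge3$ (Theorems 3 and 4),
$$\Omega(\log\log^* n)\ \le\ E(n,d)\ \le\ 2^{O(\log^* n)} .$$

Thus the number of experiments can be bounded independently of $n$ exactly when $d\le2$. Both the MAG and adaptivity are needed for these savings: without either, a deterministic learner needs at least $\log_2 n-1$ experiments for $d\ge3$ (Theorem 5).

The upper bounds adapt color reduction from distributed computing (Cole and Vishkin, 1986; Linial, 1992). There, a vertex is told the colors of its neighbors. Here the neighbors are unknown, and we show that an experiment yields a short list containing the color of one of them. The lower bound uses Ramsey's theorem to make a learner's choices depend only on the sizes of certain sets, in the manner of (Naor and Stockmeyer, 1995; Alon et al., 2019). Its main difficulty is to survive repeated experiments without increasing the in-degree.

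## 2 Background

The system is a causal DAG over $n\ge2$ observed variables $\mathbf V$ and any number of latent ones. There are no selection variables. In its MAG $M$, two observed variables are adjacent if no set of observed variables d-separates them. The edge is $X\to Y$ if $X$ is an ancestor of $Y$, and it is bi-directed if neither variable is an ancestor of the other. The DAG is called an *extension* of $M$.

We use two facts about $M$. It has the same ancestral relations on $\mathbf V$ as its extensions. Also, if one latent variable is a parent of all observed ones, then $M$ is complete and is determined by those relations.

**Definition 1** (Direct-Cause Graph). The *direct-cause graph* $G$ has vertex set $\mathbf V$. It contains $X\to Y$ if the causal DAG has a directed path from $X$ to $Y$ with no observed intermediate vertex.

Parents $Pa(Y)$, roots and in-degrees refer to $G$. The graph $G$ is a subgraph of $M$ with the same ancestral relations. An edge of $M$ is direct-causal if it belongs to $G$ for every extension. Finding $G$ therefore amounts to resolving all possibly-indirect edges.

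**Definition 2** (Experiment, Response). An *experiment* is specified by a set $\mathbf F\subseteq\mathbf V$ of *free* variables. All other observed variables are independently *randomized*, which removes the edges into them. The *response* $R_{\mathbf F}(Y)$ of $Y\in\mathbf F$ is the set of randomized $X$ with a directed path to $Y$ in $G$ on which every vertex after $X$ is free.

By definition,
$$R_{\mathbf F}(Y)=\big(Pa(Y)\setminus\mathbf F\big)\ \cup\bigcup_{P\in Pa(Y)\cap\mathbf F}R_{\mathbf F}(P). \tag{1}$$
In particular, $R_{\mathbf F}(Y)=Pa(Y)$ if $Y$ has no free parent.

We assume *faithfulness* in every experiment: the conditional independencies among observed variables are exactly the d-separations of the manipulated DAG. A randomized $X$ and a free $Y$ are then dependent if and only if $X\in R_{\mathbf F}(Y)$. Our algorithms use only these marginal tests, which we assume to be exact.

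Logarithms are to base 2, and $\log^* n$ is the number of times the logarithm must be applied to $n$ to reach a value at most 1.

## 3 Problem Definition

**Problem 1.** Given the MAG $M$, the observational distribution, and a bound $d\ge1$ on the in-degree of $G$, determine $G$ with as few experiments as possible. Each experiment may depend on the outcomes of earlier ones.

We write $E(n,d)$ for the least number of experiments within which some deterministic learner solves every instance with $n$ observed variables.

The MAG supplies one parent of every non-root. Let the *height* $g(Y)$ be the number of edges on a longest directed path ending at $Y$. It is the same in $M$ and in $G$. Number the variables $1,\dots,n$ by non-decreasing height; "earlier" and "later" refer to this numbering.

For a non-root $Y$, let $\rho(Y)$ be its latest proper ancestor. This vertex has height $g(Y)-1$. It is a parent of $Y$, because an intermediate vertex would be a later ancestor. The other parents can be read off from latest to earliest.

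**Lemma 1.** *Let $\mathbf K$ consist of the $|\mathbf K|$ latest parents of $Y$. Consider an experiment in which $Y$ is free and $\mathbf K$ is randomized. If $Y$ has no further parent, then $R_{\mathbf F}(Y)=\mathbf K$. Otherwise let $P$ be its latest parent outside $\mathbf K$. Then no element of $R_{\mathbf F}(Y)\setminus\mathbf K$ is later than $P$, and $P$ belongs to this set if it is randomized.*

*Proof.* By (1), an element of $R_{\mathbf F}(Y)\setminus\mathbf K$ is either a parent outside $\mathbf K$ or an ancestor of a free parent. Free parents lie outside $\mathbf K$, and randomized parents belong to the response. □

## 4 Finding the Direct Causes One at a Time

To apply Lemma 1, we must randomize the unknown parent $P$ while $Y$ is free, and we must do so for all $Y$ in parallel. For this we assign labels from a small set so that $Y$ and $P$ receive different labels. We use the following step from (Linial, 1992).

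**Lemma 2.** *For $b,z\ge1$ there is a function $h(x,B)$, defined for $b$-bit integers $x$ and sets $B$ of at most $z$ such integers, that takes at most $4z^2b^2$ values and satisfies*
$$h(x,B)\ne h(y,B')\qquad\text{for all } y\in B\setminus\{x\}\text{ and all } B'.$$

*Proof.* Take a prime $p$ with $zb<p\le2zb$. Read the bits of $x$ as the coefficients of a polynomial $x(\cdot)$ over $\mathbb F_p$. Two distinct such polynomials agree at fewer than $b$ points. Hence some $\alpha\in\mathbb F_p$ has $x(\alpha)\neq y(\alpha)$ for all $y\in B\setminus\{x\}$. Take the first such $\alpha$ and put $h(x,B)=(\alpha,x(\alpha))$. If $h(y,B')$ has the same first coordinate, then its second coordinate differs. □

Algorithm 1 uses Lemma 2 with $z=d$ and $b=\lceil\log(\ell+2)\rceil$, where $\ell$ is the largest height. Roots are randomized in all of its experiments, and $Y$ ranges over the non-roots. To *run a coloring* means to perform one experiment for each color class, with that class as the free set.

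**Algorithm 1** Find Direct Causes (MAG $M$, bound $d$)

1. Set $\mathbf K(Y)=\{\rho(Y)\}$ for all $Y$. Repeat Steps 2–5 exactly $d-1$ times.
2. Greedily choose a coloring $\pi$ with $d$ colors in which each $Y$ differs from the non-roots in $\mathbf K(Y)$. Run $\pi$.
3. Let $B(Y)$ contain $g(X)+1$ for the $d$ latest elements $X$ of the response of $Y$, or for all of them if there are fewer. Give $Y$ the label $\lambda(Y)=\big(\pi(Y),\,h(g(Y),B(Y))\big)$.
4. Write the labels in base $2d$, with digits $\lambda_j(Y)$. For each digit position $j$, greedily choose $a(Y)\in\mathbb Z_{2d}$ so that, in both colorings $a$ and $a+\lambda_j$, each $Y$ differs from the non-roots in $\mathbf K(Y)$. Run both colorings.
5. Among all responses of $Y$ in Step 4, take the latest element outside $\mathbf K(Y)$, if there is one, and add it to $\mathbf K(Y)$.
6. Return the sets $\mathbf K(Y)$.

**Theorem 1.** *For $d\ge2$, Algorithm 1 solves Problem 1 with*
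$$O\!\left(d^2\Big(1+\frac{\log b}{\log d}\Big)\right)=O(d^2\log\log n)$$
*experiments. If at most $w$ variables share each height, a variant uses $O\big(d^2(1+\log w/\log d)\big)$ experiments, independently of $n$.*

*Proof.* We show that after $i$ repetitions, $\mathbf K(Y)$ consists of the $i+1$ latest parents of $Y$, or of all parents if there are fewer. This holds for $i=0$.

During a repetition $|\mathbf K(Y)|\le d-1$. Processing the variables in order, Step 2 must avoid at most $d-1$ values and Step 4 at most $2d-2$. So the greedy choices exist.

Suppose that $Y$ has a parent outside $\mathbf K(Y)$, and let $P$ be the latest one. We claim that $\lambda(P)\ne\lambda(Y)$ if $P$ is not a root. This is clear if $\pi(P)\neq\pi(Y)$. Otherwise, let $\mathbf F$ be their common class. Two observations apply.

(a) The vertex $\rho(P)\in\mathbf K(P)$ is randomized. Thus $R_{\mathbf F}(Y)$ contains an element of height $g(P)-1$.

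(b) Every free parent of $Y$ lies outside $\mathbf K(Y)$, and so has height at most $g(P)$. By (1), the elements of $R_{\mathbf F}(Y)$ of height at least $g(P)$ are therefore randomized parents of $Y$. There are at most $d-1$ of these.

Hence one of the $d$ latest elements of $R_{\mathbf F}(Y)$ has height $g(P)-1$, and $g(P)\in B(Y)$. Since $g(P)\ne g(Y)$, Lemma 2 proves the claim.

Choose $j$ with $\lambda_j(P)\ne\lambda_j(Y)$. Then $P$ and $Y$ cannot agree under both $a$ and $a+\lambda_j$. So some experiment of Step 4 has $Y$ free and $P$ randomized. This also holds when $P$ is a root. Whenever $Y$ is free in Step 4, $\mathbf K(Y)$ is randomized. By Lemma 1, Step 5 adds exactly $P$, and it adds nothing if all parents are already known. This completes the induction.

There are at most $4d^3b^2$ labels, and thus $O(1+\log b/\log d)$ digit positions. A repetition uses $d$ experiments in Step 2 and $4d$ per position in Step 4. The first bound follows.

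For the variant, replace $h(g(Y),B(Y))$ by a greedily chosen value that differs from the values of all non-roots with height in $B(Y)\setminus\{g(Y)\}$. These vertices precede $Y$ and number at most $dw$. The claim still holds, and there are at most $d(dw+1)$ labels. □

## 5 Separating a Variable from Some Unknown Parent

Algorithm 1 separates $Y$ from one particular parent. Far fewer labels are needed if any free parent will do. The simplest case is $d=2$.

**Theorem 2.** $E(n,2)\le6$.

*Proof.* Run the coloring by parity of height. Whenever $Y$ is free, $\rho(Y)$ is randomized. If $Y$ has a free parent $P$, then (1) gives $R_{\mathbf F}(Y)=R_{\mathbf F}(P)\cup\{\rho(Y)\}$. The union is disjoint, since $\rho(Y)$ is later than $P$.

Now split each class by the parity of $|R_{\mathbf F}(Y)|$. None of the four resulting classes contains an edge, so four more experiments return all parent sets. □

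With several free parents, the response of $Y$ is a union of several responses, and its size no longer separates $Y$ from a parent. We use its largest elements instead.

**Lemma 3.** *Let $d\ge2$, $J=\log^* n$ and $t=d^{dJ}$. The subsets of $\{1,\dots,n\}$ can be given labels $\Lambda(S)$ of at most $16t^2$ bits with the following property. Suppose that*
$$S=S_0\cup S_1\cup\dots\cup S_k,\qquad k\ge1,\qquad |S_0|+k\le d,$$
*that $S\neq\emptyset$, and that $\max S$ lies in none of $S_1,\dots,S_k$. Then $\Lambda(S_i)\ne\Lambda(S)$ for some $i\ge1$.*

*Proof.* Write $S^+=S\cup\{0,-1,\dots,1-t\}$. For a set $A$ with at least $s$ elements, let $A[s]$ denote its $s$ largest elements.

**Construction.** For $0\le j\le J$ and $1\le s\le t$, we define a $b_j$-bit label $\lambda_{j,s}(A)$ that depends only on $A[s]$. Put $\lambda_{0,s}(A)=\max(A\cup\{0\})$ and $b_0=\lceil\log(n+1)\rceil$. Using Lemma 2 with parameters $b_j$ and $z=2^t$, put
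$$\lambda_{j+1,s}(A)=\Big(h\big(\lambda_{j,r}(A),\ \{\lambda_{j,r}(Q):Q\subseteq A[s],\ |Q|=r\}\big)\Big)_{r=1,\dots,s}.$$
Finally, let $\Lambda(S)=\lambda_{J,t}(S^+)$.

**Length.** We can take $b_{j+1}\le t(2t+3+2\log b_j)$. Let $L_0=\log n$ and $L_{j+1}=\max(1,\log L_j)$. Then $b_0\le16t^2L_0$. If $b_j\le16t^2L_j$, then
$$b_{j+1}\le t\,(2t+11+4\log t+2\log L_j)\le16t^2L_{j+1}.$$
Since $L_J=1$, we get $b_J\le16t^2$.

**Separation.** Let $s=d^a$ with $0\le a<dJ$, so that $ds\le t$. If each of $S_1^+,\dots,S_k^+$ had fewer than $s$ elements in $S^+[ds]$, then
$$ds\le k(s-1)+(d-k)<ds,$$
which is impossible. Hence some $i\ge1$ satisfies
$$S_i^+[s]\subseteq S^+[ds].$$

There are $dJ$ values of $s$ and at most $d$ indices. So one index $i$ works for $J$ values $s_0<\dots<s_{J-1}$. Put $s_J=t$. As $ds_j\le s_{j+1}$, we have
$$S_i^+[s_j]\subseteq S^+[s_{j+1}]\qquad(0\le j<J). \tag{2}$$

We show by induction that $\lambda_{j,s_j}(S_i^+)\ne\lambda_{j,s_j}(S^+)$. For $j=0$ this holds because $\max S\notin S_i$. Assume it for $j$, and consider coordinate $r=s_j$ of $\lambda_{j+1,s_{j+1}}(S^+)$. By (2), the set passed to $h$ in this coordinate contains $\lambda_{j,s_j}(S_i^+)$. By Lemma 2, the same coordinate of $\lambda_{j+1,s_{j+1}}(S_i^+)$ is different. The case $j=J$ proves the lemma. □

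**Algorithm 2** Split Free Sets (MAG $M$, bound $d$)

1. Level 0 consists of two sets: the variables of even height and those of odd height.
2. For $i=0,\dots,d-1$, perform the experiment $\mathbf F$ for every set $\mathbf F$ of level $i$. If $i<d-1$, then for each bit position split $\mathbf F$ according to that bit of $\Lambda(R_{\mathbf F}(Y))$, and put both parts in level $i+1$.
3. For each $Y$, start with $\mathbf K=\emptyset$. Consider the experiments in which $Y$ is free and $\mathbf K$ is randomized, and add to $\mathbf K$ the latest element outside $\mathbf K$ in any of the responses of $Y$. Repeat until there is no such element, and return $\mathbf K$.

**Theorem 3.** *For $d\ge2$, Algorithm 2 solves Problem 1 in $d$ adaptive rounds with $d^{O(d^2\log^* n)}$ experiments. In particular, $E(n,d)\le2^{O(\log^* n)}$ for fixed $d$.*

*Proof.* Fix $Y$. We claim that some set of level $i$ contains $Y$ and at most $d-1-i$ of its parents. This is trivial if $Y$ is a root. Otherwise it holds for $i=0$, since $\rho(Y)$ has the opposite parity of height.

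Let $\mathbf F$ be such a set at level $i<d-1$. If $Y$ has no free parent, any part of $\mathbf F$ containing $Y$ will serve at the next level.

Otherwise, apply Lemma 3 to the union (1), with $S_0=Pa(Y)\setminus\mathbf F$. The largest element of $R_{\mathbf F}(Y)$ is $\rho(Y)$. It is later than every free parent, so it lies in none of their responses. Lemma 3 gives a free parent whose label differs from that of $Y$ in some bit. The split by that bit removes this parent from the part containing $Y$. This proves the claim.

Thus some experiment of level $d-1$ leaves $Y$ free and randomizes all its parents. As long as $\mathbf K\subseteq Pa(Y)$, that experiment is among those considered in Step 3. By Lemma 1 and induction, Step 3 lists exactly the parents of $Y$, from latest to earliest.

Each set produces at most $32t^2$ sets at the next level. The total is at most $4(32t^2)^{d-1}=d^{O(d^2\log^* n)}$. □

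## 6 Bounding the Number of Experiments from Below

A learner could try to use more than the responses, such as conditional tests or comparisons between experiments. We first show that this does not help in the worst case. Parameterizations that conceal direct causes from experiments also appear in (Eberhardt, 2013).

**Lemma 4.** *One can assign a causal model to every DAG $G$ on $\mathbf V$ so that:*

*(a) its causal DAG is $G$ together with a latent parent $H$ of all observed variables;*

*(b) it is faithful in every experiment;*

*(c) the observed distribution in an experiment depends on $G$ only through the responses.*

*Proof.* Each observed variable $Y$ has three coordinates: a real *signal* $s_Y$, a *tag* in $[0,1)$ and a *message* in $[0,1)$. A randomized variable receives a standard normal signal, a uniform tag and a uniform message, all independent. The latent $H$ consists of a standard normal $\eta$ and, for each $Y$, a uniform *password* and a uniform *pad* in $[0,1)$, again all independent.

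A free $Y$ sets its tag to its password and builds a list from its parents. A parent $P$ whose tag differs from the password of $P$ contributes the pair $(P,s_P)$. Any other parent contributes the list decoded from its message, or nothing if decoding fails.

The variable $Y$ takes the union of these contributions and encodes it in $[0,1)$ by a fixed measurable injection. Its message is this code plus its pad, modulo 1. The children of $Y$ can decode the message because they read $H$. Finally,
$$s_Y=\gamma_Y\eta+\sum_{(X,s)\text{ in the list}}\beta_{XY}\,s+\varepsilon_Y,$$
where the $\varepsilon_Y$ are independent standard normal noises and the coefficients do not depend on $G$.

With probability one, the tags identify exactly the randomized parents. By (1), the list of $Y$ is then $\{(X,s_X):X\in R_{\mathbf F}(Y)\}$. The observed tags and messages are independent, uniform, and independent of the signals. The signals follow a linear Gaussian model with edges $\eta\to Y$ and $X\to Y$, for $Y\in\mathbf F$ and $X\in R_{\mathbf F}(Y)$. This proves (a) and (c).

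Only finitely many linear models arise, and almost every choice of coefficients makes all of them faithful to their own DAGs (Spirtes et al., 2000). Unit noise variances are no restriction here, since variables can be rescaled. It remains to show that the DAG of the linear model and the manipulated causal DAG have the same d-separations among observed variables.

In both, the latent variable is a parent of exactly the free variables, and the responses are the same. In any such DAG, $A$ and $B$ are d-connected given $\mathbf Z$ if and only if each of them is free or lies in the response of a free member of $\mathbf Z\cup\{A,B\}$.

- For necessity, an open path leaving a randomized endpoint follows directed edges until it reaches the other endpoint or a collider. Such a collider is in $\mathbf Z$ or has a descendant in $\mathbf Z$.
- For sufficiency, follow a directed path from each randomized endpoint until it first meets another vertex of $\mathbf Z\cup\{A,B\}$. If it meets the other endpoint, the path is open. Otherwise, joining the two halves through the latent variable gives an open walk.

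This proves (b). □

For these models, graphs with the same ancestral relations have the same MAG and the same observational distribution. It therefore suffices to defeat learners that see only responses.

**The graphs.** Fix $m$, and call $1,\dots,m$ *markers*. List the nonempty sets of markers as $S_1,\dots,S_{2^m-1}$, by non-decreasing maximum. There is a vertex $Y_S$ for each such set, and there are further vertices $W_0,\dots,W_{2^m-1}$. Write $X_b=W_{2^{b-1}-1}$. The fixed edges are
$$W_{i-1}\to W_i,\qquad Y_{S_i}\to W_i,\qquad X_{\max S}\to Y_S .$$

In addition, $Y_S$ may have up to two *optional parents* $Y_T$, with $T\subseteq S\setminus\{\max S\}$. Such a $Y_T$ is already an ancestor of $X_{\max S}$ through fixed edges. Hence all these graphs are acyclic, have in-degree at most 3, and have the same ancestral relations.

**Definition 3** (Position). A *position* has marker sets $C$ and $Z$, with every element of $C$ smaller than every element of $Z$. It also has an integer $f\ge1$ and a set of sizes $\Sigma\subseteq\{f+1,\dots,2f\}$.

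For $T\subseteq Z$, write $\langle T\rangle=Y_{C\cup T}$. This vertex is a *base* vertex if $|T|=f$, and it is *undecided* if $|T|\in\Sigma$. The position fixes the optional parents of every vertex that is not undecided.

A *legal choice* for an undecided $\langle T\rangle$ is a pair of optional parents $\langle T'\rangle,\langle T''\rangle$, possibly equal, each base or undecided, with
$$T'\cup T''=T\setminus\{\max T\}.$$
The *family* of the position consists of all graphs obtained by making a legal choice at each undecided vertex.

Two base vertices always provide a legal choice, since $f\le|T|-1<2f$.

The adversary will keep undecided vertices that the learner has always treated alike. After each experiment it must rebuild the base vertices from the surviving sizes. The next lemma shows that this costs little. Define the *richness* of a finite set of integers by
$$\psi(\Sigma)=\max_I\frac{|\Sigma\cap I|}{|I|^{2/3}},$$
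where $I$ ranges over nonempty integer intervals.

Given integers $u_1<u_2<\cdots$, put $f_1=1$. Call step $s$ *short* if $u_{s+1}-u_s\le f_s$, and *long* otherwise. Set
$$f_{s+1}=\begin{cases}f_s+u_{s+1}-u_s&\text{if step $s$ is short,}\\ f_s+1&\text{if step $s$ is long.}\end{cases} \tag{3}$$

**Lemma 5.** *If $\psi(\Sigma)\ge8000$, there are $u_1<\dots<u_r$ in $\Sigma$ and a set $\Sigma^\circ\subseteq\Sigma\cap(u_r,u_r+f_r]$ with $\psi(\Sigma^\circ)\ge\psi(\Sigma)/8000$.*

*Proof.* Let $I$ attain $\psi=\psi(\Sigma)$ and let $L=|I|$. List $\Sigma\cap I$ as $u_1<\dots<u_N$. Then $N=\psi L^{2/3}\ge8000$.

Fix a power of two $q\le L$. The indices with $q\le f_s<2q$ are consecutive. Cut them into runs at the long steps. Each such step has a gap larger than $q$, so there are at most $1+L/q\le2L/q$ runs. By (3), the integer intervals spanned by the runs have total size $1+f_{\rm last}-f_{\rm first}\le q$.

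An interval of size $x$ contains at most $\psi x^{2/3}$ elements of $\Sigma$. By Hölder's inequality, the number of indices with $q\le f_s<2q$ is at most
$$\psi\,(2L/q)^{1/3}q^{2/3}=N(2q/L)^{1/3}.$$
Summing over powers of two $q<L/2000$ gives at most $0.1N/(1-2^{-1/3})<N/2$. Hence at least $N/2$ of the points $u_s$ have $f_s\ge L/2000$.

Cover $I$ by 2000 real intervals of length $L/2000$. One of them contains at least $N/4000$ of these points. Let $u_r$ be the smallest of those, and let $\Sigma^\circ$ consist of the others. Then $\Sigma^\circ\subseteq(u_r,u_r+f_r]$ and $|\Sigma^\circ|\ge N/4000-1\ge N/8000$. Since $\Sigma^\circ\subseteq I$, the bound follows. □

Fix an integer $U$. Let $\mathrm{Ram}(y)$ be the least number such that, whenever the $2U$-element subsets of a set of that size are colored with $2^{2U}$ colors, some $y$-element set has all its $2U$-element subsets in one color. For $y\ge2U$, the bound of (Erdős and Rado, 1952) is a tower of $O(U)$ exponentials applied to $y$. Thus
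$$\log^*\mathrm{Ram}(y)\le\log^* y+O(U). \tag{4}$$

**Lemma 6.** *Consider a position with $f\le U$, $\psi(\Sigma)\ge16000$ and $|Z|\ge\mathrm{Ram}(z+4U)$. For every experiment there is a position with*
$$f'\le U,\qquad \psi(\Sigma')\ge\psi(\Sigma)/16000,\qquad |Z'|\ge z,$$
*whose family is contained in the old family and whose graphs all give the same responses to that experiment.*

*Proof.* Call being free or randomized the *status* of a vertex.

**Choosing the sizes.** Color each $2U$-element subset of $Z$ by the statuses of the vertices $\langle T\rangle$, where $T$ ranges over its nonempty initial segments. Take a homogeneous set of size $z+4U$ and discard its $2U$ largest elements. Call the result $Z^*$. For $T\subseteq Z^*$ with $1\le|T|\le2U$, the status of $\langle T\rangle$ now depends only on $|T|$.

This divides $\Sigma$ into two parts, one of which has richness at least $\psi(\Sigma)/2$. Apply Lemma 5 to that part, obtaining $u_1,\dots,u_r$ and $\Sigma^\circ$.

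Let $D_s$ consist of the $u_s-f_s$ smallest elements of $Z^*$. By (3), these sets are nested, and they grow only at long steps. Since $f<u_s\le2f$ and $f_1=1$, we have $f\le|D_s|<2f$. Define
$$C'=C\cup D_r,\qquad Z'=Z^*\setminus D_r,\qquad f'=f_r,\qquad \Sigma'=\Sigma^\circ-|D_r|.$$
Then $\Sigma'\subseteq(f',2f']$ and $f'=u_r-|D_r|\le f$. The bounds on $\psi(\Sigma')$ and $|Z'|$ also hold.

**Fixing parents.** We keep the bracket notation of the old position. *Rung* $s$ consists of the vertices $\langle D_s\cup T\rangle$ with $T\subseteq Z'$ and $|T|=f_s$. These were undecided in the old position. Write $T^-=T\setminus\{\max T\}$, and fix their optional parents as follows.

- *Rung 1.* Use two old base vertices whose sets have union $D_1$. Use the same two for every $T$.
- *Rung $s+1$, after a short step.* Here $D_{s+1}=D_s$ and $f_s\le|T^-|<2f_s$. Use two vertices $\langle D_s\cup T'\rangle$ and $\langle D_s\cup T''\rangle$ of rung $s$, with $T'\cup T''=T^-$.
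- *Rung $s+1$, after a long step.* Here $|T^-|=f_s$. Use $\langle D_s\cup T^-\rangle$ and the old base vertex given by the $f$ largest elements of $D_{s+1}$. These elements include $D_{s+1}\setminus D_s$, which has fewer than $f$ members.

All these choices are legal in the old position. The new base vertices form rung $r$. The new undecided vertices are the $\langle D_r\cup T\rangle$ with $T\subseteq Z'$ and $|T|\in\Sigma'$. Fix an arbitrary legal choice at every remaining old undecided vertex. Each new legal choice is an old legal choice, so the new family is contained in the old one.

**Responses.** All rung vertices and all new undecided vertices have the same status. If they are randomized, the edges into them affect no response, and we are done.

Suppose they are free. Put $\widehat R(V)=\{V\}$ for a randomized vertex and $\widehat R(V)=R_{\mathbf F}(V)$ for a free one. By (1), the value of $\widehat R$ at a free vertex is the union of its values at the parents.

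Let $\mathbf B_s$ be the set of old base vertices used in rungs $1,\dots,s$. It does not depend on $T$. Induction on $s$ shows that every vertex of rung $s$ satisfies
$$\widehat R(\langle D_s\cup T\rangle)=\bigcup_{B\in\mathbf B_s}\widehat R(B)\ \cup\ \bigcup_{b\in T}\widehat R(X_b). \tag{5}$$
Indeed, the fixed parent supplies the term for $\max T$, and the optional parents supply all other terms.

The same argument, by induction on $|T|$, gives (5) with $s=r$ for every new undecided vertex, whichever legal choices are made.

Now compare two graphs of the new family along a common topological order. A vertex that is not undecided has the same parents in both. For an undecided vertex, (5) expresses $\widehat R$ through the same earlier vertices in both. Hence $\widehat R$ agrees everywhere. □

**Theorem 4.** *For every $d\ge3$, a learner that solves every instance of Problem 1 on $n$ variables with probability at least $1/2$ needs $\Omega(\log\log^* n)$ experiments in the worst case. This holds even if it is given the exact observed distribution of each experiment.*

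*Proof.* Fix $k\ge1$ and put $U=(2\cdot16000^k)^3$. Define $m_0=2U$ and $m_{j+1}=\mathrm{Ram}(m_j+4U)$, and take $m=m_k$.

Start from the position with $C=\emptyset$, $Z=\{1,\dots,m\}$, $f=U$ and $\Sigma=\{U+1,\dots,2U\}$. Vertices that are not undecided receive no optional parents. The richness is $U^{1/3}=2\cdot16000^k$, so Lemma 6 can be applied to $k$ successive experiments.

Afterwards $\psi(\Sigma)\ge2$ and $|Z|\ge2U$. Thus $\Sigma$ contains two sizes $u<u'$, and there is an undecided $\langle T\rangle$ with $|T|=u'$. It may choose two base parents. It may instead choose an undecided parent of size $u$ together with a base parent. The final family therefore contains at least two graphs, which defeats every deterministic learner.

For randomized learners, let $\delta$ be the reciprocal of the size of the initial family. Take $c=\lceil4\delta^{-k}\rceil$ disjoint copies of the vertex set. Draw the graph of each copy independently and uniformly from the initial family, and apply Lemma 4 to their union. It suffices to bound the average success probability with the learner's random bits fixed.

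After each experiment, apply Lemma 6 in every copy that is still *active*; initially all are. If the true graph of the copy lies in the new family, tell the learner so. Otherwise reveal that graph and make the copy inactive. This information determines all responses.

Conditional on it, the graphs of the active copies are independent and uniform on their current families. Each copy stays active at the next step with probability at least $\delta$. So the number $A$ of copies active after $k$ experiments stochastically dominates a binomial variable with parameters $c$ and $\delta^k$. The probability of success is at most
$$\mathbb E\big[2^{-A}\big]\le(1-\delta^k/2)^c\le e^{-2}<1/2 .$$

By (4), $\log^* m=O(kU)=2^{O(k)}$. The total number $n_k$ of variables is bounded by a fixed number of exponentials in $m$, so $\log^* n_k\le2^{O(k)}$. Given $n$, take the largest $k$ with $n_k\le n$ and add isolated vertices to $G$. Then $\log^* n\le\log^* n_{k+1}\le2^{O(k)}$, so $k=\Omega(\log\log^* n)$. □

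Finally, we quantify what the MAG and adaptivity contribute. The lower bound in part (a) is the familiar separating-system argument (cf. Addanki et al., 2020).

**Theorem 5.** *Consider deterministic learners.*

*(a) Without the MAG, $\log n+O(d^2\log\log n)$ experiments suffice, and $\log n$ are necessary in the worst case. The optimum is thus $(1+o(1))\log n$ whenever $d^2=o(\log n/\log\log n)$.*

*(b) With the MAG, but with all experiments chosen in advance, at least $\log n-1$ are necessary in the worst case for $d\ge3$.*

*Proof.* (a) Give the variables distinct $\lfloor s/2\rfloor$-element subsets of $\{1,\dots,s\}$, where $s=\log n+O(\log\log n)$ (Spencer, 1970). In experiment $i$, leave free the variables whose sets contain $i$. For every edge $X\to Y$, some experiment has $X$ randomized and $Y$ free. The transitive closure of the responses is therefore the ancestor relation, as in (Kocaoglu et al., 2017). Algorithm 1 uses nothing else from the MAG, so Theorem 1 applies.

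For the lower bound, run the learner on the model that Lemma 4 assigns to the edgeless graph. With fewer than $\log n$ experiments, two variables have the same status throughout. Adding an edge between them changes no response.

(b) Use the models of Lemma 4 for graphs containing the chain $V_1\to\dots\to V_n$. They all have the same MAG. With fewer than $\log n-1$ experiments, three variables $V_a,V_b,V_c$ with $a<b<c$ have the same status throughout. Add $V_a\to V_b$ and $V_b\to V_c$ to the chain, if absent. The further edge $V_a\to V_c$ changes no response, and all in-degrees remain at most 3. □

## 7 Conclusion

A MAG may leave almost all of its directed edges possibly-indirect. When the in-degree of the underlying system is bounded, it nevertheless contains nearly everything that is costly to learn about direct causation. In the worst case, a deterministic learner needs about $\log_2 n$ experiments without it and only $2^{O(\log^* n)}$ with it. The dependence on $n$ disappears for in-degree two and cannot be removed for in-degree three.

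The bounds $\Omega(\log\log^* n)$ and $2^{O(\log^* n)}$ do not match, and we leave the exact rate open. The constants of Algorithm 2 are very large, so Algorithm 1 is the relevant one at realistic sizes. Both algorithms randomize many variables at once, and we count experiments rather than samples. They also leave open which of the direct edges are confounded.
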